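\documentclass{article}
\usepackage{amsmath,amssymb,times}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\zn}{\mathbb Z_n}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\newtheorem{Def}{Definition}
\newtheorem{example}{Example}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lemma}{Lemma}

\title{On rational spectral units with a given denominator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amiot determined the group of rational spectral units of finite order on $\zn$. We refine his theorem by finding the units of finite order whose denominator divides any given $m$, and then remove the hypothesis of finite order. On any finite abelian group, a spectral unit with denominator $m$ is the product of a unit of finite order and a unit supported on a subgroup with $\exp(O(m\log^2 m))$ elements. For weighing matrices, Leung and Schmidt had obtained the bound $2^{m^2-1}$. Our exponent is best possible up to the factor $\log^2 m$.
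\end{abstract}

\section{Introduction}

Let $G$ be a finite abelian group, the main case being $G=\zn$. Maps from $G$ to $\C$ are multiplied by convolution, written $\star$. We denote by $\delta_g$ the characteristic function of $\{g\}$, and put $a^*(g)=\overline{a(-g)}$. The \emph{eigenvalues} of $a$ are those of the matrix $(a(g-h))_{g,h}$. They are the Fourier coefficients
$$\widehat a(\chi)=\sum_{g\in G}a(g)\chi(g),$$
where $\chi$ runs over the characters of $G$. Two maps $a,b$ are \emph{homometric} when $a\star a^*=b\star b^*$, that is, when $|\widehat a|=|\widehat b|$.

\begin{Def}
A \emph{spectral unit} is a map $u$ with $u\star u^*=\delta_0$. It has \emph{finite order} if one of its convolution powers is $\delta_0$, or equivalently if its eigenvalues are roots of unity. When $u$ is rational valued, its \emph{denominator} is the least integer $m\ge1$ such that $mu$ is integer valued.
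\end{Def}

By a theorem of Rosenblatt \cite{Ros}, rational maps $a,b$ are homometric exactly when $b=u\star a$ for a rational spectral unit $u$. Amiot \cite{Amiot} listed the rational spectral units of finite order on $\zn$. He also suggested the problem of computing all units with small denominators, whatever their order. This is the problem we take up.

For $m\mid n$, let $C_m$ be the subgroup of order $m$ of $\zn$. For $d\mid m$, let $e_{m,d}$ vanish outside $C_m$ and be given on $C_m$ by
\begin{equation}\label{edef}
 e_{m,d}=\frac1m\sum_{\psi}\overline\psi ,
\end{equation}
where $\psi$ runs over the characters of $C_m$ of order $d$. The values of $m\,e_{m,d}$ are Ramanujan sums, hence integers. The eigenvalue $\widehat e_{m,d}(\chi)$ is $1$ if the restriction of $\chi$ to $C_m$ has order $d$, and is $0$ otherwise.

In this notation, the main theorem of \cite{Amiot} (Thm.~3 there) says that the units of finite order are the sums $\sum_{d\mid n}\pm\delta_{g_d}\star e_{n,d}$. In particular their denominators divide $n$. So the hypothesis $m\mid n$ in our first result loses nothing: for other $m$, replace $m$ by $\gcd(m,n)$.

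\begin{Thm}\label{finite}
Let $m\mid n$. The rational spectral units of finite order on $\zn$ whose denominator divides $m$ are exactly the maps
\begin{equation}\label{form}
 \sum_{d\mid m}\eps_d\,\delta_{g_d}\star e_{m,d},\qquad \eps_d=\pm1,\quad g_d\in\zn .
\end{equation}
They form a group isomorphic to $(\Z_2)^{s}\times\prod_{d\mid m}\Z_{nd/m}$, where $s$ is the number of odd divisors of $m$.
\end{Thm}

The case $m=n$ is Amiot's theorem. The case $m=1$ gives the trivial units $\pm\delta_g$, as in Higman's theorem \cite{Hig}.

Our main result deals with units of arbitrary order. Up to a factor of finite order, they live on a subgroup whose size is bounded independently of $G$. Put
$$N(m)=(4m)^{2m\log_2(4m)}=\exp\bigl(O(m\log^2m)\bigr).$$

\begin{Thm}\label{main}
Let $u$ be a rational spectral unit with denominator $m\ge2$ on a finite abelian group $G$. There is a subgroup $H$ with
$$|H|\le N(m)$$
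and a factorization $u=t\star v$ into rational spectral units, where $t$ has finite order and denominator dividing $m^2$, and $v$ is supported on $H$ and has denominator dividing $m$.

More precisely, there are $r\le m$ elements $g_1,\dots,g_r\in G$ and nonzero maps $v_1,\dots,v_r$, supported on $H$ and with values in $\frac1m\Z$, such that
\begin{itemize}
\item $u=\sum_i\delta_{g_i}\star v_i$, and the terms of this sum have disjoint supports;
\item $v_i\star v_j^*=0$ for $i\ne j$, and the $E_i=v_i\star v_i^*$ are orthogonal idempotents with sum $\delta_0$;
\item $t=\sum_i\delta_{g_i}\star E_i$ and $v=\sum_i v_i$.
\end{itemize}
\end{Thm}

Conversely, given such $v_i$, every choice of the $g_i$ yields a spectral unit with denominator dividing $m$. So a finite list of families $(v_i)$ describes these units on all groups at once. On $\zn$, the factor $t$ is given by Thm.~\ref{finite}, applied with $\gcd(m^2,n)$.

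The closest earlier results concern \emph{group invariant weighing matrices} of weight $m^2$, which correspond to the units $u$ such that $mu$ takes only the values $0,\pm1$. Decompositions into orthogonal pieces $v_i$, and the finiteness of the list in the circulant case, are due to Leung and Schmidt \cite{LS11}. In \cite{LS18} they obtained such a decomposition on every finite abelian group, with
$$|H|\le 2^{m^2-1}.$$
We know of no earlier bound that is subexponential in the weight $m^2$. The recent papers \cite{Tan,Gor} address the existence of matrices with particular parameters.

The method of \cite{LS18}, developed further in \cite{LS22}, rests on the fact that no difference of two elements of the support occurs only once. That fact alone cannot give a subexponential bound, since $\Z_p$ has such subsets with $O(\log p)$ elements \cite{Str}. We use in addition the inequality $|\widehat u|\le1$, which forces the iterated sumsets of the support to grow slowly. The gain is asymptotic: $N(m)<2^{m^2-1}$ holds for $m\ge200$, while the older bound is better for small weights.

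\begin{Cor}\label{coprime}
If $m\ge2$ is coprime to $|G|$, every spectral unit with denominator $m$ is supported on a coset of a subgroup of order at most $N(m)$.
\end{Cor}

For instance, call a circulant weighing matrix \emph{proper} if its support lies in no coset of a proper subgroup. If such a matrix has weight $W>1$ coprime to its order $n$, then $n\le\exp(O(\sqrt W\log^2W))$.

Our last result limits further improvement of Thm.~\ref{main}.

\begin{Thm}\label{sharp}
For a rational spectral unit $u$, let $h(u)$ be the least order of a subgroup $H$ such that $u=t\star v$ for a spectral unit $t$ of finite order and a map $v$ supported on $H$.
\begin{enumerate}
\item For every $m=2^k\ge2$, some finite abelian group carries a unit $u$ with denominator $m$ and $h(u)\ge7^{m/2}$. Moreover $mu$ takes only the values $0,\pm1$.
\item Even on cyclic groups, $h(u)$ is not bounded by any polynomial in the denominator.
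\end{enumerate}
\end{Thm}

Hence the largest value of $h(u)$, over all finite abelian groups and all denominators up to $m$, is $\exp(m^{1+o(1)})$. We do not determine the power of $\log m$ in the exponent. For cyclic groups alone, the gap between our upper and lower bounds is much wider.

\section{Examples}

\begin{example}\rm
Take $n=12$. Thm.~\ref{finite} gives the following numbers of units of finite order with denominator dividing $m$.
$$\begin{array}{c|cccccc}
m&1&2&3&4&6&12\\ \hline
\text{units}&24&144&192&432&2304&6912
\end{array}$$
The last entry is the count in \cite{Amiot}. One of the units found there between two melodic minor scales is
$$\tfrac14(1,0,-1,-1,0,1,1,0,-1,3,0,1)=\delta_9\star(e_{4,1}+e_{4,4})+\delta_5\star e_{4,2},$$
where $e_{4,2}=\frac14(\delta_0-\delta_3+\delta_6-\delta_9)$.
\end{example}

\begin{example}\label{seven}\rm
On $\Z_7$, consider the map $w=\frac12(\delta_1+\delta_3+\delta_4-\delta_5)$, which also appears in \cite{Amiot}. We have $\delta_{-5}\star w=\frac12(\delta_3+\delta_5+\delta_6-\delta_0)$, and $3,5,6$ are the non-squares modulo $7$. Hence $\widehat w(1)=1$, and for $\chi\neq1$
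$$\widehat w(\chi)=\chi(5)\,\frac{-3\pm i\sqrt7}{4}.$$
The last factor has modulus $1$ and trace $-3/2$, so it is not an algebraic integer. Thus $w$ is a spectral unit, and $\widehat w(\chi)$ is not a root of unity when $\chi\ne1$.
\end{example}

\begin{example}\rm
Both factors in Thm.~\ref{main} are needed. Let $n>14$ be a multiple of $14$, and identify $\Z_7$ with $C_7\subset\zn$. The unit
$$u=e_{2,1}\star w+\delta_1\star e_{2,2}$$
has denominator $4$ and infinite order. The differences of its support generate $\zn$, however large $n$ is. Here one can take
$$t=e_{2,1}+\delta_1\star e_{2,2},\qquad v=e_{2,1}\star w+e_{2,2},\qquad H=C_{14}.$$
\end{example}

\section{Proofs}

\subsection{Proof of Thm.~\ref{finite}}

Let $\T_m$ be the set of maps \eqref{form}. Their eigenvalues are roots of unity and their denominators divide $m$, which gives one inclusion.

For the other, we first recall why $\T_n$ contains every rational unit $u$ of finite order. If $\chi$ has order $d$, then $\widehat u(\chi)$ is a root of unity in $\Q(e^{2i\pi/d})$. It therefore equals $\eps_d\chi(g_d)$ for some sign $\eps_d$ and some $g_d\in\zn$. All characters of order $d$ are Galois conjugate, so the same $\eps_d,g_d$ serve for all of them. Thus $u\in\T_n$.

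Starting from $M=n$, we reach $M=m$ by applying the following Lemma repeatedly, with $p$ dividing $M/m$.

\begin{Lemma}
Let $M\mid n$ and let $p$ be a prime factor of $M$. If $u\in\T_M$ and $(M/p)u$ is integer valued, then $u\in\T_{M/p}$.
\end{Lemma}

Write $u=\sum_{d\mid M}\eps_d\delta_{g_d}\star e_{M,d}$ and $M=p^aM'$ with $p\nmid M'$. A character of $C_M$ of order $D$ restricts to a character of $C_{M/p}$ of order $\mathrm{lcm}(D,p)/p$. So, for $d\mid M/p$,
\begin{equation}\label{merge}
e_{M/p,d}=\begin{cases}e_{M,pd}&\text{if }p\mid d,\\ e_{M,pd}+e_{M,d}&\text{if }p\nmid d.\end{cases}
\end{equation}
Put $u'=\sum_{d\mid M/p}\eps_{pd}\delta_{g_{pd}}\star e_{M/p,d}\in\T_{M/p}$. Then $(M/p)(u-u')$ is integer valued, and
$$u-u'=\sum_{d\mid M'}(\eps_d\delta_{g_d}-\eps_{pd}\delta_{g_{pd}})\star e_{M,d}.$$

Fix $d\mid M'$. Convolution with the integer valued map $M'e_{M',d}$ multiplies the term of index $d$ by $M'$ and kills the others. Put $\rho=Me_{M,d}$, $\eps=\eps_d\eps_{pd}$ and $g=g_d-g_{pd}$. Since $p\nmid M'$, we obtain the congruence of integer valued maps
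\begin{equation}\label{cong}
 \eps\,\delta_g\star\rho\equiv\rho\pmod p .
\end{equation}
Let $\psi$ be a character of $C_M$ of order $d$, and let $\ell(z)=\sum_{x\in C_{M'}}z(x)\psi(x)$. Distinct characters of $C_M$ of order $d$ have distinct restrictions to $C_{M'}$. So \eqref{edef} gives
$$\ell(\rho)=M',\qquad
\ell(\delta_g\star\rho)=\begin{cases}M'\psi(g)&\text{if }g\in C_M,\\0&\text{otherwise.}\end{cases}$$
Apply $\ell$ to \eqref{cong}. As $M'/p$ is not an algebraic integer, we must have $g\in C_M$. Setting $\eta=\eps\psi(g)$, we find that $M'(\eta-1)/p$ is an algebraic integer. By B\'ezout's identity, so is $(\eta-1)/p$.

Now $\eta$ is a root of unity. Unless $p=2$ and $\eta=-1$, all conjugates of $(\eta-1)/p$ have modulus less than $1$, which forces $\eta=1$. In either case $\eta$ is rational, so by Galois conjugation it does not depend on $\psi$. Hence $\eps\delta_g\star e_{M,d}=\eta\,e_{M,d}$, and the terms of $u$ with indices $d$ and $pd$ add up to
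$$\eps_{pd}\,\delta_{g_{pd}}\star(\eta\,e_{M,d}+e_{M,pd}).$$
\begin{itemize}
\item If $\eta=1$, the bracket is $e_{M/p,d}$.
\item If $p=2$ and $\eta=-1$, let $c$ generate $C_{2^a}$. Characters of $C_M$ of order $d$ send $c$ to $1$, and those of order $2d$ send it to $-1$. So the bracket is $-\delta_c\star e_{M/2,d}$.
\end{itemize}
This holds for every $d\mid M'$. The remaining terms of $u$ already have the required form, by \eqref{merge}. The Lemma follows.
\medskip

It remains to identify the group. Since the $e_{m,d}$ are orthogonal idempotents, $\T_m$ is the direct product of the groups $\{\pm\delta_g\star e_{m,d}: g\in\zn\}$. The equality $\eps\delta_g\star e_{m,d}=e_{m,d}$ holds exactly when $g\in C_m$ and $\psi(g)=\eps$ for all characters $\psi$ of $C_m$ of order $d$. For $\eps=1$ this means $g\in C_{m/d}$. For $\eps=-1$ there is a solution if and only if $d$ is even. So the factor of index $d$ is $\Z_{nd/m}$ for even $d$, and $\Z_2\times\Z_{nd/m}$ for odd $d$. This proves Thm.~\ref{finite}.

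\subsection{Proof of Thm.~\ref{main}}

Let $A$ be the support of $u$. We have $\sum_a u(a)^2=1$ and $|u(a)|\ge1/m$ on $A$, so
$$|A|\le m^2 .$$
We lift $u$ to a finitely generated group, where the factorization is easy to see. The main work is then to bound the torsion subgroup of that group.

\subsubsection{The factorization}

Let $(\mathbf x_a)_{a\in A}$ be the standard basis of $\Z^A$. Let $L$ be the subgroup generated by the vectors
\begin{equation}\label{rel}
(\mathbf x_a+\mathbf x_b)-(\mathbf x_c+\mathbf x_d),\qquad a,b,c,d\in A,\quad a+b=c+d .
\end{equation}
Put $\Gamma=\Z^A/L$, write $\tilde a$ for the class of $\mathbf x_a$, and let $B=\{\tilde a:a\in A\}$. There are homomorphisms
$$\pi:\Gamma\to G,\quad \pi(\tilde a)=a,\qquad\qquad \deg:\Gamma\to\Z,\quad \deg\tilde a=1 .$$
In particular the $\tilde a$ are distinct. Extend $\pi$ linearly to finitely supported maps by $\pi(\delta_x)=\delta_{\pi(x)}$. This extension respects $\star$ and $*$.

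Let $f=\sum_a u(a)\delta_{\tilde a}$, so that $\pi(f)=u$. By \eqref{rel}, $\pi$ is injective on $B-B$. This set contains $0$ and the support of $f\star f^*$. Since $\pi(f\star f^*)=\delta_0$, we conclude that
$$f\star f^*=\delta_0 .$$

Write $\Gamma=F\oplus Z$, where $F$ is the finite torsion subgroup and $Z$ is free. Grouping the terms of $f$ by cosets of $F$ gives
$$f=\sum_{i=1}^r\delta_{z_i}\star f_i,$$
with distinct $z_i\in Z$ and nonzero maps $f_i:F\to\frac1m\Z$.

For a character $\psi$ of $F$, the element $y=\sum_i\widehat f_i(\psi)\delta_{z_i}$ of $\C[Z]$ satisfies $y\star y^*=\delta_0$. But $\C[Z]$ is a ring of Laurent polynomials, and its invertible elements are monomials. So for each $\psi$ exactly one of the numbers $\widehat f_i(\psi)$ is nonzero, and it has modulus $1$. Comparing eigenvalues, we see that
\begin{itemize}
\item $f_i\star f_j^*=0$ for $i\neq j$;
\item the $f_i\star f_i^*$ are orthogonal idempotents with sum $\delta_0$;
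\item $\sum_jf_j$ is a spectral unit, and its product with $f_i\star f_i^*$ is $f_i$.
\end{itemize}
Fourier inversion also gives
$$\frac rm\le\sum_{i=1}^r\max|f_i|\le\sum_{i=1}^r\frac1{|F|}\sum_\psi|\widehat f_i(\psi)|=1 ,$$
so $r\le m$.

Now set $H=\pi(F)$, $g_i=\pi(z_i)$ and $v_i=\pi(f_i)$. Since $\pi$ is injective on $B$, the maps $\delta_{g_i}\star v_i$ are nonzero and have disjoint supports. Applying $\pi$ to the identities above gives those of Thm.~\ref{main}, including $u=t\star v$. Each eigenvalue of $t$ is one of the $\chi(g_i)$, so $t$ is a spectral unit of finite order. The maps $m^2t$ and $mv$ are integer valued.

It only remains to prove that $|F|\le N(m)$.

\subsubsection{The size of the subgroup}

Let $S_k\subset\Gamma$ be the set of sums of at most $k$ elements of $B$. Repetitions and the empty sum are allowed.

\begin{Lemma}\label{cover}
Some translate of $F$ is contained in $S_{2m^2}$.
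\end{Lemma}

Among the vectors \eqref{rel}, choose a basis $\mathbf p_j-\mathbf q_j$ ($1\le j\le l$) of the rational span of $L$. Here $l\le|A|\le m^2$, and each of $\mathbf p_j,\mathbf q_j$ is a sum of two standard basis vectors.

An element of $F$ is represented by an integer vector $\mathbf x$ in this span. After subtracting an element of $L$, we may assume that $\mathbf x=\sum_j\theta_j(\mathbf p_j-\mathbf q_j)$ with $0\le\theta_j<1$. Then
$$\mathbf x+\sum_j\mathbf q_j=\sum_j\bigl(\theta_j\mathbf p_j+(1-\theta_j)\mathbf q_j\bigr).$$
The left side has integer coordinates. The right side has nonnegative coordinates with sum $2l$. So the class of this vector lies in $S_{2l}$. As $\sum_j\mathbf q_j$ does not depend on $\mathbf x$, the Lemma is proved.
\medskip

To bound $|S_{2m^2}|$, we show that any $2m+1$ elements of $B$ take part in a relation. For a finite set $P\subset\Gamma$, let $\sigma(P)$ be the sum of its elements.

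\begin{Lemma}\label{riesz}
If $\Lambda\subset B$ and $|\Lambda|>2m$, there are disjoint subsets $P,Q\subset\Lambda$ with $Q\ne\emptyset$ and $\sigma(P)-\sigma(Q)\in B$.
\end{Lemma}

Suppose not. Then the following hold for all disjoint $P,Q\subset\Lambda$.
\begin{itemize}
\item[(a)] If $\sigma(P)-\sigma(Q)\in B$, then $Q=\emptyset$ by assumption, and $|P|=1$ by taking degrees.
\item[(b)] If $\sigma(P)-\sigma(Q)=0$, then $P=Q=\emptyset$. Indeed, taking degrees gives $|P|=|Q|$, and disjointness rules out $|Q|=1$. If $|Q|\ge2$, any $q\in Q$ gives $\sigma(P)-\sigma(Q\setminus\{q\})=q\in B$, contrary to (a).
\end{itemize}
Let $s_\lambda$ be the sign of $f(\lambda)$. On the compact group of unitary characters of $\Gamma$, consider the Riesz product
\begin{align*}
R(\chi)&=\prod_{\lambda\in\Lambda}\bigl(1+s_\lambda\,\mathrm{Re}\,\chi(\lambda)\bigr)\\
&=\sum_{\substack{P,Q\subset\Lambda\\ P\cap Q=\emptyset}}\Bigl(\prod_{\lambda\in P\cup Q}\frac{s_\lambda}2\Bigr)\,\overline{\chi\bigl(\sigma(P)-\sigma(Q)\bigr)} .
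\end{align*}
It is nonnegative. For the Haar probability measure, (b) gives $\int R=1$. Since $\int\widehat f(\chi)\overline{\chi(x)}\,d\chi=f(x)$, (a) gives
$$\int\widehat f\,R=\frac12\sum_{\lambda\in\Lambda}|f(\lambda)|\ge\frac{|\Lambda|}{2m}>1 .$$
But $|\widehat f|=1$ everywhere, so $|\int\widehat fR|\le\int R=1$. This contradiction proves the Lemma.
\medskip

These relations let us move all but $2m$ terms of a long sum into a doubled sum, like a carry in binary addition.

\begin{Lemma}\label{growth}
For every $k\ge1$, we have $|S_{2k}|\le|S_{2m}|\,|S_k|$.
\end{Lemma}

Let $x\in S_{2k}$. Among all expressions
$$x=b_1+\dots+b_l+2(c_1+\dots+c_j)$$
with $l,j\ge0$ and all terms $b_i,c_i$ in $B$, choose one with $l$ minimal. We have $l+2j=\deg x\le2k$, so $j\le k$. The $b_i$ are distinct, since two equal ones could be moved into the bracket.

Suppose $l>2m$. Lemma~\ref{riesz} gives disjoint $P,Q\subset\{b_1,\dots,b_l\}$ with $Q\ne\emptyset$ and $b=\sigma(P)-\sigma(Q)\in B$. Taking degrees, $|P|=|Q|+1$. The substitution
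$$\sigma(P)+\sigma(Q)=b+2\sigma(Q)$$
then lowers $l$ by $2|Q|$, contradicting minimality.

So $l\le2m$, and $x=y+2z$ with $y\in S_{2m}$ and $z\in S_k$. Counting the pairs $(y,z)$ proves the Lemma.
\medskip

We can now conclude. Counting multisets, and using $|B|\le m^2$ and $m\ge2$, we get
$$|S_{2m}|\le\binom{m^2+2m}{2m}\le\Bigl(\frac{e(m+2)}2\Bigr)^{2m}\le(4m)^{2m}.$$
Let $J=\lceil\log_2m\rceil$, so that $2m^2\le2^J\cdot2m$ and $J+1\le\log_2(4m)$. Lemma~\ref{cover}, followed by $J$ applications of Lemma~\ref{growth}, gives
$$|H|\le|F|\le|S_{2m^2}|\le|S_{2m}|^{J+1}\le N(m).$$
This proves Thm.~\ref{main}.

\subsubsection{When $m$ is coprime to $|G|$}

The eigenvalues of $E_i$ are $0$ or $1$. By Fourier inversion, the rational map $|G|E_i$ takes algebraic integer values, so it is integer valued. So is $m^2E_i$. If $\gcd(m,|G|)=1$, it follows that $E_i$ itself is integer valued. The numbers $E_i(0)=\sum_gv_i(g)^2$ are then positive integers with sum $1$. Hence $r=1$, and $u$ is supported on $g_1+H$. This proves Corollary~\ref{coprime}.

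\subsection{Proof of Thm.~\ref{sharp}}

Suppose $u=t\star v$, with $t$ of finite order and $v$ supported on $H$. If a character $\psi$ is trivial on $H$, then $\widehat v(\chi\psi)=\widehat v(\chi)$ for all $\chi$. Hence
\begin{equation}\label{ratio}
\widehat u(\chi\psi)/\widehat u(\chi)\ \text{ is a root of unity for every }\chi .
\end{equation}
In both constructions we use \eqref{ratio} to show that $H$ contains every element of odd order.

\subsubsection{Abelian groups}

Let $K=(\Z_2)^{k-1}$ and $G=K\times(\Z_7)^{m/2}$. Index the factors $\Z_7$ by the $m/2$ characters $\kappa$ of $K$. Let $w_\kappa$ be the unit $w$ of Example~\ref{seven}, placed on the factor of index $\kappa$. Let $E_\kappa$ be the idempotent equal to $2\kappa/m$ on $K$ and to $0$ elsewhere. Put
$$u=\sum_\kappa E_\kappa\star w_\kappa .$$
A character of $G$ is a pair $(\kappa,\psi)$, where $\psi=(\psi_{\kappa'})_{\kappa'}$ is a family of characters of $\Z_7$. We have $\widehat u(\kappa,\psi)=\widehat w(\psi_\kappa)$, so $u$ is a spectral unit. Since $w(0)=0$, the terms of the sum have disjoint supports. Thus the nonzero values of $u$ are $\pm1/m$.

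If $H$ does not contain $(\Z_7)^{m/2}$, then $7$ divides $|G/H|$, and some character $(1,\psi)$ of order $7$ is trivial on $H$. Choose $\kappa$ with $\psi_\kappa\neq1$. By Example~\ref{seven},
$$\widehat u(\kappa,\psi)/\widehat u(\kappa,1)=\widehat w(\psi_\kappa)$$
is not a root of unity, contrary to \eqref{ratio}. Hence $|H|\ge7^{m/2}$.

\subsubsection{Cyclic groups}

Wallis and Whiteman \cite{WW} proved that, for every prime power $q$, there is a circulant weighing matrix of order $q^2+q+1$ and weight $q^2$. Take $q=2^j$ and $n_j=4^j+2^j+1$. We get a spectral unit $w_j$ on a cyclic group of order $n_j$, with $4^j$ nonzero values, all equal to $\pm2^{-j}$.

Fix $a\ge1$. Let $n'=\mathrm{lcm}(n_1,\dots,n_a)$, which is odd, and let $n=2^an'$. Place $w_j$ on $C_{n_j}\subset\zn$ and put
$$u=e_{2^a,1}+\sum_{j=1}^ae_{2^a,2^j}\star w_j .$$
This is a spectral unit with denominator dividing $4^a$.

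Suppose that $H$ does not contain some $C_{n_j}$. Then there is a character $\psi$ of odd order that is trivial on $H$ but not on $C_{n_j}$. It is automatically trivial on $C_{2^a}$. Let $\psi w_j$ be the pointwise product, and consider the map $y=(\psi w_j)\star w_j^*$ on $C_{n_j}$.

Each character of $C_{n_j}$ extends to a character $\chi$ of $\zn$ whose restriction to $C_{2^a}$ has order $2^j$. For this extension, $\widehat y(\chi)=\widehat u(\chi\psi)/\widehat u(\chi)$. By \eqref{ratio}, all eigenvalues of $y$ are roots of unity, so the values of $n_jy$ are cyclotomic integers. The same is true of $4^jy$, and therefore of $y$.

The identity $\sum_x|y(x)|^2=1$ is preserved by Galois conjugation in a cyclotomic field. So all conjugates of a nonzero value of $y$ have modulus at most $1$. Their product is a nonzero integer, so they all have modulus $1$. It follows that $y=\zeta\delta_g$ for some $g$ and some $\zeta$ of modulus $1$, that is,
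$$\psi w_j=\zeta\,\delta_g\star w_j .$$
Thus $\psi$ takes only the values $\pm\zeta$ on the support of $w_j$. Having odd order, it is constant there. But this support contains more than half of $C_{n_j}$, so $\psi$ is trivial on $C_{n_j}$, a contradiction. Hence $|H|\ge n'$.

Finally, $n_j$ divides $2^{3j}-1$. So $\gcd(n_i,n_j)$ divides $7$ when $i,j$ are distinct primes, and
$$n'\ge\prod_{j\le a,\ j\text{ prime}}\frac{4^j}7 .$$
By the prime number theorem, $\log n'\ge c\,a^2/\log a$ for some $c>0$ and all large $a$. So $n'$ eventually exceeds every fixed power of $4^a$. This proves Thm.~\ref{sharp}.

\section*{Acknowledgements}

The question comes from \cite{Amiot}, and the shape of the decomposition in Thm.~\ref{main} comes from \cite{LS11,LS18}. The group $\Gamma$ is the universal ambient group of additive combinatorics \cite{KL,TV}. Testing a bounded function against a Riesz product is a classical device from the theory of Sidon sets. A square-root saving of the same kind occurs in Sanyal's theorem \cite{San} that a $\pm1$-valued function on $(\Z_2)^n$ with $s$ nonzero Fourier coefficients has Fourier dimension $O(\sqrt s\log s)$. The first construction in Thm.~\ref{sharp} is modelled on the address function, the standard example in that subject.

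\end{document}
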